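# A Short Proof of the Vector Almost-Supermartingale Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mahajan, Niculescu, and Vidyasagar extended the Robbins–Siegmund theorem to non-negative vector processes whose coefficient matrices have deterministic, invertible upper bounds with an invertibly convergent product. We prove their theorem in a few lines, using one explicit non-negative supermartingale per coordinate. The proof needs neither the Robbins–Siegmund theorem nor the stopping-time localization behind it. Its only probabilistic input is that non-negative supermartingales converge. The same argument reproves the scalar theorem. It also extends to random invertible matrices with no deterministic bound, on the event that their product has an invertible limit and the perturbations are summable. An example shows that invertibility of the limit cannot be omitted.**

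## I. INTRODUCTION

The error of a stochastic iterative algorithm often decreases in conditional mean up to summable perturbations. The theorem of Robbins and Siegmund [1] turns such an estimate into almost sure convergence; see [2] for a survey. Algorithms with delays or coupled errors lead to systems of estimates. For these, Mahajan, Niculescu, and Vidyasagar [3] proved a vector version of the theorem, based on infinite products of matrices. Related results appear in their later report [4] and, for a constant irreducible matrix, in [5, Lemma 20].¹

We first fix notation. Let $\{\mathcal F_t\}_{t\ge1}$ be a filtration on a probability space $(\Omega,\mathcal F,\mathbb P)$, and write $\mathbb E_t[\cdot]=\mathbb E[\,\cdot\mid\mathcal F_t]$. Random variables are finite valued. We condition only non-negative ones, so no integrability is assumed. Inequalities between vectors or matrices are entrywise, and those between random quantities hold almost surely. We use one result from martingale theory, due to Doob; see [6, Ch. 11].

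**Theorem 1 (Supermartingale convergence)** *If $\{W_t\}_{t\ge1}$ is an adapted $\mathbb R_+$-valued process with $\mathbb E_t[W_{t+1}]\le W_t$ for all $t$, then $W_t$ has a finite limit almost surely.*

The usual statement assumes integrability. Applying it to $W_t/(1+W_1)$ gives the form above.

Robbins and Siegmund consider adapted $\mathbb R_+$-valued processes with

$$
\mathbb E_t[X_{t+1}]\le(1+\beta_t)X_t+Y_t-Z_t. \tag{1}
$$

They show that, almost surely on $\{\sum_t(\beta_t+Y_t)<\infty\}$, the sequence $X_t$ converges and $\sum_t Z_t<\infty$. The standard proof, followed for example in [7, Sec. 3], rescales to remove $\beta_t$ and then *subtracts* the accumulated perturbations. Subtraction destroys non-negativity. To restore a lower bound, one stops the process before the accumulated perturbations exceed a given level, proves convergence of each stopped process, and lets the level tend to infinity. The proof in [3] rests on this construction, since it applies the scalar theorem after a change of variables.

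In this paper, we *divide out* the perturbations instead. Adding the constant $1$ to a non-negative process gives a process $V\ge1$, for which

$$
V+y\le(1+y)V,\qquad y\ge0. \tag{2}
$$

An additive perturbation is thus bounded by a multiplicative one. Division by $1+y$ preserves non-negativity, so Theorem 1 applies at once and nothing has to be stopped.

The ingredients have precedents. We take the weighting by tail products of matrices from [3]. Division by a running product is how [1] treats $\beta_t$. Passing from a Lyapunov function $L$ to $1+L$ goes back at least to Nevel'son and Has'minskii [8], who treat Markov processes with drift at most $g_t(1+L)$ for deterministic summable $g_t$; see also [9, Theorem 1]. Normalization by $1+X$ also appears in the convergence criteria of [10, Cor. 1.1.1]. Our observation is that this device, applied to the random perturbations themselves, replaces the whole localization argument. We have not seen this proof elsewhere, although its scalar case may well have been noticed before.

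Sec. II collects three facts about matrix products. Sec. III proves the main theorem of [3] (Theorem 2 there) under its original assumptions. Sec. IV applies the argument to the scalar theorem and to random invertible matrices. It also shows that the second convergence theorem of [3] needs an additional hypothesis, and proves it with that hypothesis.

¹ Only the abstract of [4] was available to us. All comparisons of statements and proofs refer to [3].

## II. PRELIMINARIES ON INFINITE PRODUCTS OF MATRICES

Let $\{B_t\}_{t\ge1}$ be invertible $p\times p$ matrices, and put $P_1=I$ and $P_{t+1}=B_tP_t$. In the terminology of Trench [11], their product *converges invertibly* when $P_t$ tends to an invertible matrix $M$. In that case, since $B_n\cdots B_t=P_{n+1}P_t^{-1}$, the *tail products*

$$
\Psi_t:=\lim_{n\to\infty}B_n\cdots B_t=MP_t^{-1} \tag{3}
$$

exist. Three properties can be read off from (3).

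- **(P1)** $\Psi_{t+1}B_t=\Psi_t$.
- **(P2)** $\Psi_t\to I$ and $\Psi_t^{-1}\to I$. In particular, $\{\Psi_t\}_{t\ge1}$ is bounded.
- **(P3)** If every $B_t$ is non-negative, then so is every $\Psi_t$.

## III. A DIRECT PROOF OF THE VECTOR CONVERGENCE THEOREM

Let $X_t,Y_t,Z_t\in\mathbb R_+^p$ and $A_t\in\mathbb R_+^{p\times p}$ be adapted processes such that

$$
\mathbb E_t[X_{t+1}]\le A_tX_t+Y_t-Z_t,\qquad t\ge1, \tag{4}
$$

and let $\Omega_0=\{\sum_{t\ge1}Y_t<\infty\}$. The assumptions of [3] ask for deterministic matrices $\bar A_t\in\mathbb R_+^{p\times p}$ with the following properties.

- **(A1)** $A_t\le\bar A_t$ for all $t$.
- **(A2)** Every $\bar A_t$ is invertible.
- **(A3)** The product of the $\bar A_t$ converges invertibly.

Let $\Psi_t$ be the tail products (3) for $B_t=\bar A_t$.

**Theorem 2 ([3, Theorem 2])** *Under (A1)–(A3), almost surely on $\Omega_0$,*

1. *$X_t$ converges to a finite limit;*
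2. *$\sum_{t\ge1}\Psi_{t+1}Z_t<\infty$.*

**PROOF** Fix $i\in\{1,\dots,p\}$ and let $\psi_t$ be the $i$-th row of $\Psi_t$, which is non-negative by (P3). Define $y_t=\psi_{t+1}Y_t$ and

$$
V_t=1+\psi_tX_t+\sum_{s<t}\psi_{s+1}Z_s,
\qquad
W_t=\frac{V_t}{\prod_{s<t}(1+y_s)}. \tag{5}
$$

Then

$$
\begin{aligned}
\mathbb E_t[V_{t+1}]
&\overset{(a)}{\le}1+\psi_{t+1}(\bar A_tX_t+Y_t-Z_t)+\sum_{s\le t}\psi_{s+1}Z_s\\
&\overset{(b)}{=}V_t+y_t\overset{(c)}{\le}(1+y_t)V_t,
\end{aligned} \tag{6}
$$

where $(a)$ uses (4) and (A1), $(b)$ uses (P1), and $(c)$ uses $V_t\ge1$. The denominator of $W_{t+1}$ is $\mathcal F_t$-measurable, so (6) gives $\mathbb E_t[W_{t+1}]\le W_t$. By Theorem 1, $W_t$ converges almost surely.

On $\Omega_0$ we have $\sum_t y_t<\infty$, because $\psi_t$ is bounded. Hence the product in (5), and with it $V_t$, has a finite limit almost surely on $\Omega_0$. The sum in (5) is non-decreasing and at most $V_t$, so it converges. By subtraction, so does $\psi_tX_t$. Since $i$ was arbitrary, this proves 2) and the convergence of $\Psi_tX_t$. By (P2), $X_t=\Psi_t^{-1}(\Psi_tX_t)$ converges too. ∎

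**Remark 1** In [3], the conclusions are worded for all $\omega\in\Omega_0$. This must be read as almost all, since changing the processes on a null event of $\mathcal F_1$ does not affect (4).

**Remark 2** The earlier proof and this one share the tail products and, ultimately, Theorem 1. The latter is itself the case $p=1$, $A_t=1$, $Y_t=Z_t=0$ of Theorem 2. The saving lies between these two ingredients. Step $(c)$ replaces the Robbins–Siegmund theorem, and with it the signed auxiliary process, the family of stopping times, the lower bounds for the stopped processes, and the passage back to the unstopped process. As a smaller saving, (P2) replaces the subsequence argument of [3].

## IV. SOME APPLICATIONS OF THE ARGUMENT

### A. The scalar theorem

Suppose (1) holds, and put $V_t=1+X_t+\sum_{s<t}Z_s$. Then

$$
\mathbb E_t[V_{t+1}]\le V_t+\beta_tX_t+Y_t\le(1+\beta_t+Y_t)V_t.
$$

By Theorem 1, $V_t/\prod_{s<t}(1+\beta_s+Y_s)$ converges almost surely. Thus $V_t$ converges almost surely on $\{\sum_t(\beta_t+Y_t)<\infty\}$. As before, so do $\sum_{s<t}Z_s$ and $X_t$. This is the full Robbins–Siegmund theorem, with random $\beta_t$.

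### B. Random matrices without a deterministic bound

Tail products of random matrices depend on the future, so they cannot serve as weights in (5). The inverses of the forward products

$$
\Phi_1=I,\qquad\Phi_{t+1}=A_t\Phi_t
$$

are known one step in advance, but may have negative entries. In [3, Theorem 3], this is prevented by requiring $A_t^{-1}\ge0$ as well as $A_t\ge0$, which restricts $A_t$ to scaled permutation matrices. That restriction is unnecessary when the limit is invertible, because the weights only need to be positive *eventually*.

**Theorem 3** *Let $X_t,Y_t,Z_t\in\mathbb R_+^p$ be adapted and satisfy (4), where the $A_t$ are adapted invertible real matrices with entries of any sign. Let*

$$
\Omega_1=\Omega_0\cap\{\Phi_t\text{ converges to an invertible matrix }\Phi_\infty\}.
$$

*Then, almost surely on $\Omega_1$,*

1. *$X_t$ converges to a finite limit;*
2. *$\sum_{t\ge1}Z_t<\infty$.*

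**PROOF** For a row vector $q\in\mathbb Q^p$, let $\psi_t$ be the entrywise positive part of $q\Phi_t^{-1}$. Then $\psi_{t+1}$ is non-negative and $\mathcal F_t$-measurable. Define $V_t$ and $W_t$ by (5), now with

$$
y_t=\psi_{t+1}Y_t+\bigl|(\psi_{t+1}A_t-\psi_t)X_t\bigr|. \tag{7}
$$

By (4) and (2),

$$
\mathbb E_t[V_{t+1}]\le V_t+\psi_{t+1}Y_t+(\psi_{t+1}A_t-\psi_t)X_t\le(1+y_t)V_t.
$$

Theorem 1 shows that $W_t$ converges outside a null set. Since $\mathbb Q^p$ is countable, one null set serves for all $q$.

Fix $\omega\in\Omega_1$ outside this set. Let $C$ be the non-empty open set of real row vectors $q$ for which every entry of $q\Phi_\infty^{-1}$ is strictly positive. For rational $q\in C$, the weights $\psi_t$ have a strictly positive limit and equal $q\Phi_t^{-1}$ for all large $t$. Since $\Phi_{t+1}^{-1}A_t=\Phi_t^{-1}$, the second term of (7) is eventually zero. Hence $\sum_t y_t<\infty$ and $V_t$ converges. As in Theorem 2, it follows that $\sum_t\psi_{t+1}Z_t<\infty$ and that $q\Phi_t^{-1}X_t$ converges.

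The first fact gives 2), because the limit of $\psi_t$ is strictly positive. The second gives convergence of $\Phi_t^{-1}X_t$, because the open set $C$ contains $p$ linearly independent rational vectors. Multiplying by $\Phi_t$ gives 1). ∎

**Remark 3** Theorem 3 contains Theorem 2: replace $A_t$ by $\bar A_t$ and use the boundedness of $\Psi_t$. It also covers matrices that satisfy neither set of assumptions in [3]. For instance, let $\tau$ be a geometrically distributed stopping time and

$$
A_t=\begin{bmatrix}1&\mathbf 1_{\{\tau=t\}}\\0&1\end{bmatrix}.
$$

The product is eventually constant and invertible, but $A_\tau^{-1}$ has a negative entry. Any deterministic bound $\bar A_t$ has upper right entry at least $1$ for every $t$, whereas (P1) and (P2) force $\bar A_t\to I$.

### C. Products with a singular limit

In [3, Theorem 3], it is asserted that if $A_t\ge0$ and $A_t^{-1}\ge0$, then $X_t$ converges and $\sum_t\Phi_{t+1}^{-1}Z_t<\infty$ on the part of $\Omega_0$ where $\Phi_t$ has a finite limit. (We index $\Phi_t$ so that identity (11) of [3] holds.) Where the limit is invertible, $\Phi_t^{-1}$ is bounded, and both conclusions follow almost surely from Theorem 3 above. Where it is singular, both can fail.

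*Example:* Let $p=1$ and define deterministic sequences, for $k\ge1$, as follows.

| $t$ | $A_t$ | $X_t$ | $Y_t$ | $Z_t$ |
|---|---|---|---|---|
| $2k-1$ | $4^{-k}$ | $1$ | $2^{-k}$ | $4^{-k}$ |
| $2k$ | $2^{k}$ | $2^{-k}$ | $0$ | $0$ |

Then (4) holds with equality and $\sum_tY_t=1$. Also $\Phi_{2k+1}=2^{-k(k+1)/2}$ and $\Phi_{2k}\le4^{-k}$, so $\Phi_t\to0$. However, $X_t$ does not converge, and $\Phi_{2k}^{-1}Z_{2k-1}\ge1$ for every $k$.

Singular limits can be allowed if the summability condition is strengthened. When $A_t^{-1}\ge0$ for all $t$, the rows of $\Phi_{t+1}^{-1}$ are non-negative and $\mathcal F_t$-measurable. So (5) and (6) apply with $\psi_t$ a row of $\Phi_t^{-1}$ and with $A_t$ in place of $\bar A_t$. Consequently, almost surely on $\{\sum_t\Phi_{t+1}^{-1}Y_t<\infty\}$, both $\Phi_t^{-1}X_t$ and $\sum_t\Phi_{t+1}^{-1}Z_t$ converge. If $\Phi_t$ also has a finite limit, then $X_t$ converges. This recovers what the first half of the proof of [3, Theorem 3] establishes.

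## V. CONCLUSION

Adding one to a non-negative process allows its perturbations to be removed by division. This reduces the vector almost-supermartingale theorem, under its original assumptions, to the convergence of a single non-negative supermartingale in each coordinate. With rational weights, the same computation handles random invertible matrices on the event that their product has an invertible limit and the perturbations are summable.
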